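# The Optimal Number of Score Evaluations in Denoising Markov Models with Sparse Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Markov models leave the choice of the forward process to the designer. We determine how far this freedom can reduce the cost of inference. We optimize over all finite-state forward processes in which each state can be entered from at most $\Delta$ others, so that one score evaluation returns at most $\Delta$ numbers, and over all samplers. For $d$-bit data with $d\ge\Delta$, score-matching loss at most $\delta$, and $(d/\Delta)\exp(c\sqrt{\log\Delta})$ evaluations, the optimal worst-case total variation error is
$$\min\{1,\,2\delta/c^2\}+O(\sqrt\delta)+o(1)\qquad(\Delta\to\infty).$$
In particular, for a network with $d$ outputs and a small constant loss, the optimal number of evaluations is $\exp(\Theta(\sqrt{\log d}))$. No such forward process achieves a polylogarithmic number, while one fixed jump process achieves $d^{o(1)}$ for every target, in three parallel rounds.

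## 1 Introduction

Diffusion models generate data by reversing a noising process (Song et al., 2021), and the same principle applies to Markov chains on discrete spaces (Campbell et al., 2022; Lou et al., 2024). Their inference cost is usually measured in evaluations of the score network.

For the standard forward processes, this cost is polynomial in the dimension. On the hypercube, nearly linear upper bounds hold for arbitrary targets (Chen and Ying, 2024; Dmitriev et al., 2026). For Gaussian noise, Xun and Price (2026) proved that $\widetilde\Omega(\sqrt d)$ evaluations are necessary. Later lower bounds account for the score accuracy (arXiv:2612.27482; arXiv:2612.31494) and for parallelism (Kou and Wang, 2026). The choice of process also matters: Chen and Wang (2026) separate masked diffusion from uniform and Gaussian diffusion, and Bartosh et al. (2026) learn the forward process to shorten inference.

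Building on Benton et al. (2024), Ren, Rotskoff, and Ying (2026) treat general forward generators. Their meta-error bound reads
$$D_{\rm KL}(p_0\|\hat q_T)\lesssim D_{\rm KL}(p_T\|q_0)+\mathfrak L+\text{numerical error},\tag{1.1}$$
where $\mathfrak L$ is the score-matching loss. They close by proposing sparse jump measures for high-dimensional problems and by asking how the forward process should be selected. We study the question that joins the two: with the best sparse forward process, how few evaluations are compatible with an error controlled by $\mathfrak L$?

### 1.1 Contributions

- We prove a lower bound for every sparse finite-state forward process and every adaptive sampler. It places no restriction on the number of states, the encoding of the data, or the horizon.
- We construct a time-homogeneous jump process and a three-round sampler that attain this bound, including its leading constant, up to an additive $O(\sqrt\delta)$. An error of order $\sqrt\delta$ is unavoidable with any number of evaluations.
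- We show that the factor $\exp(\Theta(\sqrt{\log\Delta}))$ disappears if the estimated scores are exact ratios of a single function. The two usual parametrizations of the backward generator therefore have different sampling complexities.

### 1.2 Outline

Section 2 defines the problem and Section 3 states the results. Section 4 describes the optimal process and its sampler, and Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Problem Setting and Notations

The target $p$ is a distribution on $\mathbb X=\{0,1\}^d$. A *forward process* consists of a finite state space, a horizon $T$, a kernel that draws the initial state from $x\sim p$, and bounded measurable rates $\lambda_t(z,y)$ of jumping from $y$ to $z\neq y$. None of these depends on $p$. We write $p_t$ for the marginals and $p_{t|0}(\cdot|x)$ for the marginals given $x$.

A state $y$ is a *predecessor* of $z$ at time $t$ if $\lambda_t(z,y)>0$. The process is *$\Delta$-sparse* if every state has at most $\Delta$ predecessors at each time. Uniform diffusion on $\mathbb X$ has $\Delta=d$, and masked diffusion has $\Delta=2d$.

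Logarithms are natural unless indicated, and $\lesssim$ hides absolute constants.

### 2.2 Score Estimates and Samplers

The backward process jumps from $z$ to $y$ at rate $s_t(z,y)\lambda_t(z,y)$, where $s_t(z,y)=p_t(y)/p_t(z)$ is the score. For a measurable estimate $\hat s\ge0$, the loss of Ren et al. (2026, Section 4.2) is
$$\mathfrak L[\hat s]=\int_0^T\mathfrak L_t\,dt,\qquad \mathfrak L_t=\sum_{z,y}p_t(z)\lambda_t(z,y)\,D\big(s_t(z,y),\hat s_t(z,y)\big),$$
where $D(a,b)=b-a+a\log(a/b)$ and states with $p_t(z)=0$ are omitted. The function $D$ is homogeneous of degree one and satisfies
$$(\sqrt a-\sqrt b)^2\le D(a,b)\le (a-b)^2/b.\tag{2.1}$$

An *evaluation* at $(t,z)$ returns $\hat s_t(z,y)$ for all predecessors $y$, as one pass of a score network does. A *sampler* is a randomized algorithm that knows the forward process, makes at most $N$ adaptive evaluations, and outputs a point of $\mathbb X$ with law $\hat p$. We study
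$$\mathcal E(d,\Delta,N,\delta)=\inf_{\substack{\Delta\text{-sparse process}\\ \text{sampler}}}\ \ \sup_{p,\ \hat s:\ \mathfrak L[\hat s]\le\delta}\mathrm{TV}(p,\hat p).$$

## 3 Sampling Complexity of Denoising Markov Models

### 3.1 The Optimal Meta-Error Bound

Fix $c>0$ and $\delta\in(0,1)$, and put
$$N=\big\lfloor (d/\Delta)\,e^{c\sqrt{\log\Delta}}\big\rfloor.\tag{3.1}$$
All $o(1)$ terms refer to $\Delta\to\infty$ and are uniform in $d$.

**Theorem 3.1 (Lower Bound).** *If $\Delta\le d^2$, then*
$$\mathcal E(d,\Delta,N,\delta)\ge\min\{1,2\delta/c^2\}-o(1).$$
*Moreover, $\mathcal E\ge\sqrt\delta/2$ for any number of evaluations.*

**Theorem 3.2 (Upper Bound).** *There is an absolute constant $C$ such that, if $\Delta\le d$, then*
$$\mathcal E(d,\Delta,N,\delta)\le 2\delta/c^2+C\sqrt\delta+o(1).$$
*The bound is attained by a time-homogeneous process started at the data point, with a sampler whose evaluations form three parallel rounds.*

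Solving for $c$ gives the optimal number of evaluations.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$ and $0<\delta<(\varepsilon/C)^2$, and let $\Delta\le d$. The least $N^*$ with $\mathcal E(d,\Delta,N^*,\delta)\le\varepsilon$ satisfies*
$$\sqrt{\frac{2\delta}{\varepsilon}}-o(1)\ \le\ \frac{\log(N^*\Delta/d)}{\sqrt{\log\Delta}}\ \le\ \sqrt{\frac{2\delta}{\varepsilon-C\sqrt\delta}}+o(1).$$

For $\Delta=O(d)$ and any fixed $\delta$, polylogarithmically many evaluations leave worst-case error $1-o(1)$. Hence no such process satisfies (1.1) with a dimension-free constant and vanishing truncation and numerical errors after polylogarithmically many evaluations.

The following heuristic explains the constant $2$. Call the contribution of one data point to $p_t(z)$, relative to the marginal for uniform data, its *weight* at $z$. If the probabilities in $p$ are spread over about $d$ scales, blind search reaches weight about $N/d$. Among the predecessors of the queried states, it sees weight up to $U=N\Delta/d$. A useful backward jump must therefore multiply the weight by about $\Delta^{1-o(1)}$ and land in $[1,U]$. Such jumps land at weight $u$ with density at most about $du/(u\log\Delta)$, and concealing one costs $\log u$ in loss. Concealing all of them costs
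$$\int_1^U\frac{\log u}{u\log\Delta}\,du=\frac{c^2}{2}$$
per unit of target mass. A loss of $\delta$ can thus hide mass $2\delta/c^2$.

### 3.2 Parametrization of the Backward Generator

Ren et al. derive their loss for estimates of the form $\hat s_t(z,y)=\varphi_t(y)/\varphi_t(z)$ with $\varphi_t>0$. Networks that output the ratios directly, as in Lou et al. (2024), need not have this form, and neither does the estimate that proves Theorem 3.1. The difference is essential.

**Proposition 3.4.** *For every $\eta>0$ there is $C_\eta$ such that the following holds for $d\ge\Delta\ge C_\eta$. If only estimates $\varphi_t(y)/\varphi_t(z)$ are allowed, then some $\Delta$-sparse process admits a sampler with $C_\eta d/\Delta$ evaluations and error at most $C\sqrt{2\delta}+\eta$. The constant $C_\eta$ may depend on $\delta$.*

**Remark 3.5 (Comparison with Earlier Work).** The lower bounds cited in Section 1 each fix the forward process. As in Xun and Price (2026), we plant random codewords and couple the sampler to a run on uninformative scores. Our targets are closest to those of arXiv:2612.27482, which mixes codebooks of geometrically growing sizes into a uniform background for Gaussian noise. The additional step here is to bound the loss by Bregman divergences that do not involve the forward process. These are then integrated using the classical dissipation of $\Phi$-entropies (see Chafaï, 2004).

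The upper bound borrows isolation by pairwise independent hashing from Valiant and Vazirani (1986) and Bellare et al. (2000), and it uses the Johnson bound from list decoding. Those hashing algorithms query an exact oracle. Our oracle is accurate only on average along the forward process, and its errors may be concentrated on the edges that the sampler needs.

## 4 An Optimal Example: The Ring Process

Let $\Delta$ be large and $d\ge\Delta$. Set
$$J=\lfloor\log_2(\Delta-2)\rfloor,\quad q=2^J,\quad r=\Big\lfloor \tfrac{c\sqrt{\log\Delta}}{\log 2}-J^{1/4}\Big\rfloor,\quad U=2^r,\quad P=J+r,$$
$$K=\lceil 2d/P\rceil+2,\quad n=K(r+1)\le d,\quad \Lambda=J^4d,\quad m=\lceil 8J^4d/q\rceil .$$

### 4.1 Construction

**State Space.** A ring has $n$ cells indexed by $\mathbb Z_n$, each with $q$ possible contents. A cell whose index is divisible by $r+1$ is *wide* and holds $v\in\mathbb F_2^J$. The other cells are *narrow* and hold a pair $(i,v)\in[q/2]\times\mathbb F_2$.

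An *atom* $\xi$ consists of a data point $x$, an *offset* $o\in\mathbb Z_n$, and a binary string of length $j\in\{0,\dots,P-1\}$ called its *salt*. We identify atoms with distinct vectors in $\mathbb F_2^{2d}$. Fix a linear code $\chi:\mathbb F_2^{2d}\to\mathbb F_2^{[m]\times[q/2]}$ with
$$\big|\operatorname{avg}_{g,i}(-1)^{\chi(\xi)_{g,i}}\big|\le J^{-2}\qquad\text{for all }\xi\ne0.\tag{4.1}$$
Such a code exists: by Hoeffding's inequality, a random linear map fails with probability at most $2^{2d}\cdot 2e^{-2d}<1$.

A *seed* consists of a label $g_b\in[m]$ for each narrow cell $b$ and an affine hash map $H:\mathbb F_2^{2d}\to\mathbb F_2^{KP}$. The output of $H$ is split into blocks $H_b$, with $J$ bits for each wide cell and one bit for each narrow cell. Cell $b$ *agrees* with $\xi$ if
$$v=H_b(\xi)\quad\text{(wide)},\qquad v=H_b(\xi)+\chi(\xi)_{g_b,i}\quad\text{(narrow)}.$$
A *ring state* consists of a seed, the contents of all cells, and a pointer $a\in\mathbb Z_n$.

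**Forward Process.** The process has three stages.

1. It waits at $x$ for an exponential time of rate $1$. It then draws a seed, an offset $o$, a salt length, and a salt, each uniformly. It jumps to $(x,z)$, where the ring state $z$ has pointer $o-1$ and uniform cells conditioned to agree with the resulting atom.
2. It deletes the bits of $x$ one at a time, in a fixed order, at rate $\Lambda$.
3. From then on, at rate $\Lambda$, it resamples the cell under the pointer uniformly and decreases the pointer by one.

Every state has at most $q+2\le\Delta$ predecessors. We take any $T\ge\log J$. The terminal law is within $2e^{-T}$ in total variation of the uniform law $\mu$ on ring states.

**Backward Process.** Let $z$ be a ring state with pointer $a-1$. Its ring predecessors are the $q$ states $y$ obtained by moving the pointer to $a$ and overwriting cell $a$. We call $(z,y)$ an *edge at $a$* and use no other transitions.

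An atom *matches* a state $y$ with pointer $a$, written $I_\xi(y)=1$, if every cell of the arc $o,o+1,\dots,a$ agrees with it. Its *level* $l$ at $a$ is the number of hash bits in this arc minus its salt length. Its *type* is $(x,l)$. Lemma B.1 shows that a matching atom contributes weight nearly proportional to $p(x)2^l$.

### 4.2 Inference

Let $W(u)=\log u$ on $[2J^2,U/2]$, let $W=0$ outside $(J^2,U)$, and interpolate linearly in between. Put $G(u)=uW(u)$, so that $0\le G\le rU$ and $|G'|\lesssim r$.

**Algorithm 1.** Draw $t\in[1/J,\log J]$ with density proportional to $e^{-t}$. Run $N_0=\lceil J^7Ud/q\rceil$ independent trials in parallel, all at time $t$.

1. *Detect.* Choose a wide cell $a$ and a ring state $z$ with pointer $a-1$, both uniformly. Evaluate at $z$, and flag each ring predecessor $y$ with $\hat s(z,y)\ge4$.
2. *Read.* For each flagged $y$, draw $i_1,\dots,i_r\in[q/2]$ uniformly. Do the following for every integer $1\le e\le\log_2\min\{\hat s(z,y),U\}$ and all bits $v_1,\dots,v_{e-1}$.
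   - Starting from $y$, write $(i_k,v_k)$ into cell $a+k$ for each $k<e$, and move the pointer to $a+e-1$.
   - Evaluate at this state once for each value $g$ of the label of cell $a+e$. For each $(g,i)$ this gives estimates $\hat s_0,\hat s_1$ for the contents $(i,0),(i,1)$. Set $F(g,i)=(\hat s_0-\hat s_1)/(\hat s_0+\hat s_1)$, with $0/0=0$.
   - List the atoms that match $y$, have level in $[1,2d]$ at $a$, and satisfy $|\operatorname{avg}_{g,i}F(g,i)(-1)^{\chi(\xi)_{g,i}}|\ge2/J$.
3. *Test.* For each distinct listed atom, of type $(x,l)$, draw $k\in\{1,\dots,\lfloor J/2\rfloor\}$ uniformly. Choose uniformly a wide cell, an offset and salt length giving level $l+k$ there, and a salt. Draw a uniform edge $(z',y')$ at that cell, with a fresh seed, conditioned on $y'$ matching this new atom with data point $x$. Mark the listed atom with probability $G(2^{-k}\hat s(z',y'))/(rU)$.

A trial succeeds if exactly one atom is marked. Return the data point of that atom in the first successful trial. If no trial succeeds, or more than $N$ evaluations would be needed, return an arbitrary point.

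The Detect step uses a small fraction of the forward flux, so its estimates may be very inaccurate. The acceptance probabilities are instead taken from the Test step, which spreads its queries over a constant fraction of the flux.

## 5 Discussion

At a small constant loss, designing the forward process can lower the number of evaluations of a $d$-output network to $\exp(\Theta(\sqrt{\log d}))$, and no further.

The upper bound is in total variation, which is weaker than the KL divergence in (1.1). It counts evaluations only: ring states have $O(d^2)$ bits, the lists are formed by exhaustive search, and we make no claim that the score is easy to learn. The lower bound holds even with unlimited computation. We have not determined the optimal constant in front of $\sqrt\delta$. We have also not treated forward processes with a diffusion component, for which Lemma A.1 would need to be replaced by Itô's formula under suitable regularity.

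## Appendix A. Proof of the Lower Bound

The notation of this appendix is independent of Section 4. Fix a forward process and a sampler.

### A.1 Dissipation

Let $\pi_t$ be the marginal for the uniform target. When $\pi_t(z)>0$, define
$$\ell_t(z)=\big(p_{t|0}(z|x)/\pi_t(z)\big)_{x\in\mathbb X}\ \in\ \mathcal S:=\{\alpha\in[0,\infty)^{\mathbb X}:\operatorname{avg}_x\alpha_x=1\}.$$
For $\Psi:\mathcal S^2\to\mathbb R$ and $F\in C^1(\mathcal S)$, put
$$\langle\Psi\rangle=\int_0^T\sum_{z,y}\lambda_t(z,y)\pi_t(y)\Psi(\ell_t(z),\ell_t(y))\,dt,\qquad B_F(\alpha,\beta)=F(\beta)-F(\alpha)-\nabla F(\alpha)\cdot(\beta-\alpha),$$
where the sum runs over the support of $\pi_t$.

**Lemma A.1.** $\langle B_F\rangle\le\max F-\min F$.

*Proof.* The forward equation gives
$$\pi_t(z)\partial_t\ell_t(z)=\sum_y\lambda_t(z,y)\pi_t(y)\big(\ell_t(y)-\ell_t(z)\big),$$
$$\sum_zF(\ell_t(z))\partial_t\pi_t(z)=\sum_{z,y}\lambda_t(z,y)\pi_t(y)\big(F(\ell_t(z))-F(\ell_t(y))\big).$$
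Hence the integrand of $\langle B_F\rangle$ is $-\frac{d}{dt}\sum_z\pi_t(z)F(\ell_t(z))$. Since the rates are bounded, the support of $\pi_t$ only grows. It is therefore constant on each of finitely many intervals, where these identities hold almost everywhere. The sum is continuous across their endpoints because $F$ is bounded. Integrating proves the claim. ∎

Suppose that $p_t=A\pi_t\,h(\ell_t)$ for a constant $A$ and a positive affine function $h$. We use estimates of the form
$$\hat s_t(z,y)=\frac{\pi_t(y)}{\pi_t(z)}\,\tau(\ell_t(z),\ell_t(y)),$$
with $\hat s=0$ when $\pi_t(y)\pi_t(z)=0$. By homogeneity,
$$\mathfrak L[\hat s]=A\langle\mathcal D_\tau\rangle,\qquad \mathcal D_\tau(\alpha,\beta)=D\big(h(\beta),h(\alpha)\tau(\alpha,\beta)\big).\tag{A.1}$$
For a positive $C^1$ function $g$, let $\tau_g(\alpha,\beta)=g(\beta)/g(\alpha)$ and $\Phi=D(h,g)$. Substituting $\nabla\Phi=\log(h/g)\nabla h+(1-h/g)\nabla g$ into $B_\Phi$ yields
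$$\mathcal D_{\tau_g}(\alpha,\beta)=B_\Phi(\alpha,\beta)+\frac{h(\alpha)-g(\alpha)}{g(\alpha)}B_g(\alpha,\beta).\tag{A.2}$$

### A.2 The Targets and the Estimate

Fix $0<\varepsilon<\min\{1,2\delta/c^2\}$, and set
$$\rho=\frac{\varepsilon}{1-\varepsilon},\quad M=\lfloor2^{d/2}\rfloor,\quad H=\sum_{j\le M}\frac1j,\quad \theta=\frac1{\log\Delta},\quad U=e^{c\sqrt{\log\Delta}}\log\Delta,\quad R=\frac{\theta\Delta}U.$$
Then $H\asymp d$ and $\log R=(1-o(1))\log\Delta=o(H)$.

Draw $x_1,\dots,x_M$ independently and uniformly from $\mathbb X$. Below, $\mathbb E$ averages over these words. The target is
$$p=(1-\varepsilon)\,\mathrm{Unif}(\mathbb X)+\varepsilon\sum_j\frac{\delta_{x_j}}{jH}.$$
Thus $A=1-\varepsilon$ and $h=1+\sum_ju_j$, where $u_j(\alpha)=\rho\alpha_{x_j}/(jH)$. Note that $\sum_j\mathbb Eu_j=\rho$ on $\mathcal S$.

Let $\psi$ be smooth and convex, with $\psi(u)=0$ for $u\le\theta$ and $\psi(u)=u-2\theta$ for $u\ge3\theta$. Put $f(u)=u-\psi(u)$, so that $0\le f(u)\le\min\{u,2\theta\}$. Define
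$$g_0=1+\sum_j\mathbb Ef(u_j),\qquad g=g_0+\sum_j\psi(u_j).$$
The function $g_0$ does not depend on the words.

Call $(\alpha,\beta)$ *concealed* if $u_j(\alpha)\le U/\Delta$ and $u_j(\beta)\le U$ for all $j$. Our estimate uses $\tau=\tau_{g_0}$ on concealed pairs and $\tau=\tau_g$ on all other pairs.

### A.3 The Loss of the Estimate

**Lemma A.2.** *There is $F_1\in C^1(\mathcal S)$ with $0\le F_1\le6\theta\rho(1+\rho)$ and $\mathbb E\mathcal D_{\tau_g}\le B_{F_1}$.*

*Proof.* The difference $\zeta=h-g=\sum_k(f(u_k)-\mathbb Ef(u_k))$ is a sum of independent centered terms. By (2.1) and $g\ge1$, we have $\mathbb E\Phi\le\mathbb E\zeta^2\le2\theta\rho$.

Fix $(\alpha,\beta)$, and let $b_j=B_{\psi(u_j)}(\alpha,\beta)\ge0$. This depends only on $x_j$, and $B_g=\sum_j(b_j-\mathbb Eb_j)$. We claim that, at $\alpha$,
$$\big|\mathbb E[\zeta/g\mid x_j]\big|\le2\theta(1+\rho).$$
The term $k=j$ of $\zeta$ contributes at most $2\theta$. For $k\ne j$, the quantity $g-\psi(u_k)\ge1$ does not depend on $x_k$. We may therefore replace $1/g$ by $1/g-1/(g-\psi(u_k))$ without changing the conditional mean of the $k$th term. This difference is at most $\psi(u_k)$ in absolute value, so the term contributes at most $2\theta\,\mathbb Eu_k$. Summing proves the claim.

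It follows that $\mathbb E[(\zeta/g)B_g]\le4\theta(1+\rho)\sum_j\mathbb Eb_j$. By (A.2), we may take
$$F_1=\mathbb E\Phi+4\theta(1+\rho)\sum_j\mathbb E\psi(u_j).\qquad∎$$

**Lemma A.3.** *There are $Q=(\frac12+o(1))\log^2U$ and $F_2\in C^1(\mathcal S)$, with $0\le F_2\le\log(RM)$, such that*
$$\mathbb E[\mathcal D_\tau-\mathcal D_{\tau_g}]\le\frac{\rho Q}{H(\log R-1)}B_{F_2}.$$

*Proof.* On a concealed pair, $g(\alpha)=g_0(\alpha)$ because $U/\Delta\le\theta$. Hence $\tau_{g_0}\le\tau_g$, and the difference of losses is at most $h(\beta)\log(g(\beta)/g_0(\beta))$. Define
$$A_j=\{u_j(\alpha)\le U/\Delta,\ \ \theta\le u_j(\beta)\le U\}.$$
Subadditivity of $\log(1+u)$ gives, on every pair,
$$\mathcal D_\tau-\mathcal D_{\tau_g}\le h(\beta)\sum_j\log(1+u_j(\beta))\mathbf 1_{A_j}.$$
Let $k(u)=1+\rho+\log(1+u)$. Since $\mathbb E[h(\beta)|x_j]\le1+\rho+u_j(\beta)$, the mean of the right side is at most
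$$\sum_j\mathbb E\big[u_j(\beta)k(u_j(\beta))\mathbf 1_{A_j}\big]=\operatorname{avg}_x\frac{\rho\beta_x}H\sum_{j\in\mathcal J_x}\frac1j\,k\Big(\frac{\rho\beta_x}{jH}\Big),\tag{A.3}$$
where $\mathcal J_x$ is the set of $j$ for which $A_j$ holds when $x_j=x$. The summand decreases in $j$, so the inner sum is at most
$$Q:=k(U)+\int_\theta^Uk(u)\frac{du}u=\big(\tfrac12+o(1)\big)\log^2U.$$

Put $b_0=\theta H/\rho$. Define a convex $C^1$ function $w$ by $w(0)=w'(0)=0$ and $w''(v)=v^{-1}\mathbf 1\{b_0/R\le v\le b_0M\}$. Let $F_2(\alpha)=\operatorname{avg}_xw(\alpha_x)$. Since $0\le w'\le\log(RM)$, we have $0\le F_2\le\log(RM)$.

If $j\in\mathcal J_x$, then $b=jb_0$ satisfies $\alpha_x\le b/R$ and $\beta_x\ge b$. Therefore
$$B_w(\alpha_x,\beta_x)\ge\int_{b/R}^b\frac{\beta_x-v}v\,dv\ge\beta_x(\log R-1).$$
Inserting this into (A.3) completes the proof. ∎

### A.4 Proof of Theorem 3.1

By (A.1) and Lemmas A.1–A.3,
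$$\mathbb E\mathfrak L[\hat s]\le6\theta\rho(1+\rho)+\frac{\varepsilon Q\log(RM)}{H(\log R-1)}=\frac{\varepsilon c^2}2+o(1).$$
Since $\varepsilon c^2/2<\delta$, Markov's inequality shows that $\mathfrak L[\hat s]\le\delta$ with probability bounded away from zero.

For every fixed $\alpha\in\mathcal S$ and $v>0$,
$$\sum_j\mathbb P(u_j(\alpha)>v)\le\operatorname{avg}_x\frac{\rho\alpha_x}{Hv}=\frac\rho{Hv}.\tag{A.4}$$
Run the sampler on the estimate defined by $\tau_{g_0}$. Its queries and output are independent of the words. Apply (A.4) with $v=U/\Delta$ at each queried state, and with $v=U$ at each of its predecessors. All pairs seen in this run are concealed except with probability
$$2\rho N\Delta/(HU)=o(1).$$
When they are all concealed, the run on $\hat s$ with the same randomness is identical. Its output therefore lies in $\{x_1,\dots,x_M\}$ with probability at most $M2^{-d}+o(1)=o(1)$, on average over the words.

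Consequently, some choice of words has $\mathfrak L[\hat s]\le\delta$ and $\hat p(\{x_1,\dots,x_M\})=o(1)$, while $p$ gives this set mass at least $\varepsilon$. None of the error terms depends on the process or the sampler. Letting $\varepsilon\uparrow\min\{1,2\delta/c^2\}$ proves the first claim.

For the second claim, take $p^\pm(x)=2^{-d}(1\pm\sqrt\delta\,\sigma(x))$, where $\sigma(x)\in\{-1,1\}$ encodes the first bit of $x$. Use $A=1$ and $\tau\equiv1$ for both targets. Then $|h-1|\le\sqrt\delta$, so (A.2) with $g\equiv1$, (2.1), and Lemma A.1 bound both losses by $\delta$. The sampler has the same output law in both cases, and $\mathrm{TV}(p^+,p^-)=\sqrt\delta$. ∎

## Appendix B. Example Details

We use the notation of Section 4. Fix $t\in[1/J,\log J]$ and put $L=e^t\mathfrak L_t$. We assume $L\le1$ until the end of Section B.5.

### B.1 Marginals and Loss

**Lemma B.1.** *There is $\beta\in[1/(2J),1]$ such that $p_t=\beta\mu h$ on ring states, where*
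$$h=1+\sum_\xi\tilde u_\xi I_\xi,\qquad \tilde u_\xi=(1+O(J^{-3}))u_\xi,\qquad u_\xi=\kappa p(x)2^l,\qquad\kappa=\frac{e^{-t}}{\beta\Lambda P}.$$
*Here $(x,l)$ is the type of $\xi$, and $\tilde u_\xi$ depends on the state only through its pointer. Moreover:*

1. *On a uniform edge at a fixed cell, matching events of two distinct atoms, at either endpoint, are independent. At each endpoint, $\mathbb E(h-1)\le4J^{-3}$.*
2. *At a wide cell, at most $r+1$ pairs of an offset and a salt length give any one level $l$. There are exactly $r+1$ such pairs if $1\le l\le2d+J$.*

*Proof.* For $k<d+n$, the probability that the process has left $x$ and made exactly $k$ further jumps by time $t$ is
$$\Lambda^{-1}e^{-t}\,\mathbb E[e^\Gamma\mathbf 1\{\Gamma\le t\}],$$
where $\Gamma$ is a sum of $k+1\le2d$ independent exponentials of rate $\Lambda$. We have $\mathbb Ee^\Gamma=1+O(J^{-4})$ and $\mathbb P(\Gamma>t)\le2J^{-3}$. This probability is therefore $(1+O(J^{-3}))e^{-t}/\Lambda$.

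After at least $d+n$ such jumps, the state has law $\mu$, because every cell has been resampled and the offset is uniform. This event has probability $\beta\ge1-e^{-1/J}-4J^{-4}\ge1/(2J)$.

During the first sweep of the ring, given the atom and the pointer, the state is uniform conditioned on $I_\xi=1$. This event has probability $2^{-l-j}$, and the atom has probability $p(x)/(nP2^j)$. Each pointer has $\mu$-probability $1/n$. These facts give the formula for $h$ and the bound $\mathbb E(h-1)\le2n/(\beta\Lambda)\le4J^{-3}$. Independence holds because $H(\xi)$ and $H(\xi')$ are independent and uniform given all cell contents and labels.

An arc ending at a wide cell contains $J+kP+e$ hash bits, with one arc for each $0\le k<K$ and $0\le e\le r$. For fixed $e$, the map $(k,j)\mapsto J+kP+e-j$ is a bijection onto an integer interval containing $[1,2d+J]$. ∎

Let $\mathbb E_e$ denote expectation over a uniform wide cell $a$ and a uniform edge $(z,y)$ at $a+e$, for $0\le e\le r$. Unless stated otherwise, $u_\xi$ and $I_\xi=I_\xi(y)$ refer to pointer $a$. Sums over atoms are taken at fixed $a$ and then averaged over $a$.

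Put $\omega=(r+1)\kappa$, so that $1/(J^6d)\le\omega\le1/(J^3d)$. Define the *flux* of an atom by $f_\xi=u_\xi\mathbb P(I_\xi=1)$. Lemma B.1 gives
$$\sum_{\xi\text{ of type }(x,l)}\mathbb P(I_\xi=1)\le(r+1)2^{-l},\qquad\sum_{\xi\text{ of type }(x,l)}f_\xi\le\omega p(x),\tag{B.1}$$
with equality for $1\le l\le2d+J$. In particular, the atoms with $u_\xi$ in any interval $[v,2v)$ have total flux at most $\omega$.

On an edge, the score is $s=h(y)/h(z)$ and the forward rate is $\Lambda/q$. Dropping all other terms of the loss gives
$$\sum_{e=0}^r\mathbb E_e[h(z)D(s,\hat s)]\le\frac{(r+1)\mathfrak L_t}{\beta\Lambda}=\omega PL.\tag{B.2}$$
Thus $\hat s>0$ on all edges, and $\mathcal H:=(\sqrt s-\sqrt{\hat s})^2$ satisfies $\mathbb E_0\mathcal H\le2\omega JL$.

If $u_\xi\ge J$, the arc of $\xi$ has more than one cell, since $\kappa q\le1$. In this case $I_\xi=1$ implies
$$h(y)=1+\tilde u_\xi+C_y,\qquad 1\le h(z)\le1+2u_\xi/q+C_z,\tag{B.3}$$
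where $C_y,C_z$ are the contributions of the other atoms. For every $\xi$, their means given $I_\xi=1$ are at most $4J^{-3}$.

### B.2 The Cost of a Trial

**Lemma B.2.** *For $2\le V\le q$,*
$$\sum_{u_\xi\ge1}\min\{u_\xi,V\}\,\mathbb P(I_\xi=1)\lesssim\omega J,\qquad\mathbb E_0[\min\{s,V\}\mathbf 1\{s\ge2\}]\lesssim\omega J.$$
*In expectation, a trial lists $O(q\omega J^3)$ atoms and makes $O(J^2)$ evaluations.*

*Proof.* The first bound follows by summing (B.1) over dyadic intervals.

Put $X=\sum_{u_\xi<1}\tilde u_\xi I_\xi$ and $Y=\sum_{u_\xi\ge1}\min\{u_\xi,V\}I_\xi$. Since $s\le h(y)$, considering the cases $Y=0$ and $Y\ge1$ gives
$$\min\{s,V\}\mathbf 1\{s\ge2\}\le4Y+2X\mathbf 1\{X\ge1\}.$$
We have $\mathbb EX\le1/2$, so $\mathbb E[X\mathbf 1\{X\ge1\}]\le4\operatorname{Var}X$. By pairwise independence, $\operatorname{Var}X\lesssim\sum_{u_\xi<1}f_\xi u_\xi\lesssim\omega$. This proves the second bound.

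If $\hat s\ge4$, then either $s\ge\hat s/2$ or $\hat s\le12\mathcal H$. Hence
$$\mathbb E\sum_{y\text{ flagged}}\min\{\hat s(z,y),U\}\lesssim q\omega J.$$
This sum bounds the number of functions $F$ formed in the Read step.

Suppose that one $F$ lists $k$ atoms. Add their vectors $(-1)^{\chi(\xi)}$, with signs chosen to make each correlation with $F$ positive. Cauchy–Schwarz and (4.1) give $(2k/J)^2\le k+k^2/J^2$, so $k\le J^2$. This proves the bound on the list size. Each $F$ accounts for at most $m+J^2\lesssim J^4d/q$ evaluations, including tests. The expected cost is therefore $O(1+J^5d\omega)=O(J^2)$. ∎

### B.3 Missed Atoms

Call an atom *relevant* if $1\le l\le2d$ and $J^2\le u_\xi\le U$. The relevant atoms have total flux $O(\omega r)$. The arc of a relevant atom has fewer than $(K-1)P$ hash bits, so it avoids the cells $a+1,\dots,a+r$.

**Lemma B.3.**
$$\sum_{\xi\text{ relevant}}f_\xi\log u_\xi\cdot\mathbb P(\xi\text{ is not listed}\mid I_\xi=1)\le\omega PL+O(\omega r).$$

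*Proof.* We charge each missed atom to the loss on the wide edge and on the $r$ narrow edges that follow it.

*The wide edge.* Put $X_\xi=\min\{(\log(u_\xi/\hat s))_+,\log U\}$. Given $I_\xi=1$, the event $C_y,C_z\le1/2$ has probability $1-O(J^{-3})$. On any edge, it holds for at most one matching relevant atom. On this event, (B.3) gives $h(z)\le2$, and so
$$h(z)D(s,\hat s)\ge h(y)\big(\log(s/\hat s)-1\big)_+\ge\tilde u_\xi(X_\xi-2).$$
Since $X_\xi\le r$, it follows that
$$\mathbb E_0[h(z)D]\ge\sum_{\xi\text{ relevant}}f_\xi\big(\mathbb E[X_\xi|I_\xi=1]-O(1)\big).\tag{B.4}$$

*The narrow edges.* Let $1\le e\le r$, and let $w$ be a state with pointer $a+e-1$ that matches a relevant $\xi$. For each $i$, one of the two predecessors with index $i$ matches $\xi$ and the other does not. Denote their values of $h$ by $h_+,h_-$ and their estimates by $\hat s_+,\hat s_-$. Put
$$\vartheta_i=\frac{\hat s_+-\hat s_-}{\hat s_++\hat s_-},\qquad C_i=h_++h_--u'_\xi,$$
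where $u'_\xi=(1+O(J^{-3}))2^eu_\xi$ is the coefficient of $\xi$ at pointer $a+e$.

Minimize over a common rescaling of the two estimates. This shows that their two loss terms $h(w)D$ sum to at least $h_++h_-$ times the KL divergence between the normalized pairs $(h_+,h_-)$ and $(\hat s_+,\hat s_-)$. Apply the variational inequality
$$D_{\rm KL}(\nu\|\nu')\ge\mathbb E_\nu\log\phi+1-\mathbb E_{\nu'}\phi$$
with $\phi=(2,1/J)$. The sum of the two terms is at least
$$h_+\log2-h_-\log J-(h_++h_-)(\vartheta_i+1/J)\ \ge\ u'_\xi(\log2-\vartheta_i-1/J)-(2+\log J)C_i.$$
Write $\bar\vartheta_\xi$ and $\bar C_\xi$ for the averages over $i$. The average of $h(w)D$ over all ring predecessors is then at least
$$R_\xi(w):=\tfrac12\big[u'_\xi(\log2-\bar\vartheta_\xi-1/J)-(2+\log J)\bar C_\xi\big].$$
If another relevant atom $\xi'$ matches $w$, then $\bar C_\xi\ge u'_{\xi'}$. Since $R_\xi>0$ forces $u'_\xi>\bar C_\xi$, at most one matching relevant atom has $R_\xi>0$.

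Let $\mathcal F_{\xi,e}$ be the event that the average of $\bar\vartheta_\xi$ over the $m$ labels of cell $a+e$ is less than $2/J$. By the preceding observation,
$$\mathbb E_e[h(z)D]\ge\sum_{\xi\text{ relevant}}\mathbb E\big[I_\xi(w)\mathbf 1_{\mathcal F_{\xi,e}}R_\xi(w)\big].$$
Neither $I_\xi(w)$ nor $\mathcal F_{\xi,e}$ depends on that label, so we may first average $\bar\vartheta_\xi$ over it. Moreover, $\mathbb E[\bar C_\xi|I_\xi(w)=1]\le3$ and $\mathbb P(I_\xi(w)=1)=2^{1-e}f_\xi/u_\xi$. Using $u_\xi\ge J^2$, we obtain
$$\mathbb E_e[h(z)D]\ge\sum_{\xi\text{ relevant}}f_\xi\big(\log2\cdot\mathbb P(\mathcal F_{\xi,e}|I_\xi(w)=1)-O(1/J)\big).\tag{B.5}$$

*Combining the edges.* Given $I_\xi(y)=1$, extend $y$ using uniform indices $i_1,\dots,i_r$ and the bits that agree with $\xi$. If $y$ is flagged, take these to be the indices drawn by the algorithm. The extension with pointer $a+e-1$ is uniform among the states with that pointer that match $\xi$.

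For flagged $y$, the algorithm visits this extension whenever $e\le\log_2\min\{\hat s,U\}$. It lists $\xi$ there unless $\mathcal F_{\xi,e}$ occurs. Thus, if $\xi$ is not listed,
$$\log u_\xi\le X_\xi+\log2\sum_{e=1}^r\mathbf 1_{\mathcal F_{\xi,e}}+\log4.$$
This also holds when $y$ is not flagged, because then $\hat s<4$. Take conditional expectations, multiply by $f_\xi$, and sum. The result follows from (B.4), (B.5), and (B.2). ∎

### B.4 Accuracy of the Test

Assign each atom an independent uniform variable on $[0,1]$, and mark a listed atom when this variable is below its marking probability. Call an atom *ideally marked* if it matches a predecessor of $z$, has level in $[1,2d]$, and its variable is below $G(u_\xi)/(rU)$. Let $M_2$ be the expected number of listed atoms in a trial whose actual and ideal marks differ.

**Lemma B.4.** $M_2\lesssim(q\omega r/U)(\sqrt L+1/J)$.

*Proof.* By (B.1), the expected number of listed atoms of type $(x,l)$ equals $\gamma(x,l)\,q(r+1)2^{-l}$ for some $\gamma(x,l)\in[0,1]$. A test edge at level $l+k$ has density
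$$\frac{2^{l+k}}{r+1}\sum_{\xi\text{ of type }(x,l+k)}I_\xi$$
with respect to a uniform wide edge. With $J'=\lfloor J/2\rfloor$ and $G_k(v)=2^kG(2^{-k}v)$, this gives
$$M_2=\frac q{rUJ'}\,\mathbb E_0\sum_\xi I_\xi\sum_{k=1}^{J'}\gamma(x,l-k)\,|G_k(\hat s)-G_k(u_\xi)|.$$

Let $V=2^{J'}U$, and let $[v]$ be the projection of $v$ onto $[J^2,V]$. Every $G_k$ is supported in this interval, and $\sum_k|G_k'|\lesssim r^2$. With $\gamma_\xi=\max_k\gamma(x,l-k)$, it therefore suffices to prove
$$\mathbb E_0\sum_\xi\gamma_\xi I_\xi\Big(\big|[\hat s]-[s]\big|+\big|[s]-[u_\xi]\big|\Big)\lesssim\omega J\sqrt L+\omega.\tag{B.6}$$
Put $\Gamma=\sum_\xi\gamma_\xi I_\xi$. By (B.1) and the list size in Lemma B.2,
$$\mathbb E_0\Gamma\le\sum_{k\ge1}\sum_{x,l}\gamma(x,l)(r+1)2^{-l-k}\lesssim\omega J^3.$$

*The first difference.* We have $\Gamma|[\hat s]-[s]|\le|[\hat s]-[s]|+V(\Gamma-1)_+$. Also,
$$(\Gamma-1)_+\le\sum_{\xi\ne\xi'}\gamma_\xi\gamma_{\xi'}I_\xi I_{\xi'}.$$
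Pairwise independence gives $V\,\mathbb E_0(\Gamma-1)_+\lesssim V\omega^2J^6\lesssim\omega$, since $VJ^3\le d$.

If $s<2$, then $|[\hat s]-[s]|\lesssim\mathcal H$. If $s\ge2$, then $|[\hat s]-[s]|\le\mathcal H+2\sqrt{\min\{s,V\}\mathcal H}$. Cauchy–Schwarz and Lemma B.2 yield $\mathbb E_0|[\hat s]-[s]|\lesssim\omega J\sqrt L$.

*The second difference.* Condition on $I_\xi=1$ and write $u=u_\xi$.

- If $u<J$, then $s\le1+2J+C_y$, so $|[s]-[u]|\le C_y$. These atoms contribute $O(J^{-3}\mathbb E_0\Gamma)=O(\omega)$.
- If $J\le u\le8V$, then (B.3) gives $|s-u|\le1+C_y+u(O(J^{-3})+16V/q+C_z)$. Its conditional mean is $O(u/J)$.
- If $u>8V$ and $C_z\le1$, then $s\ge\min\{u,q\}/8\ge V$, so $[s]=[u]$. The conditional mean of $|[s]-[u]|$ is therefore $O(VJ^{-3})$.

By Lemma B.2, the last two cases contribute $O(\omega)$ in total. This proves (B.6). ∎

### B.5 Proof of Theorem 3.2

Let $Z(x)$ be the expected number of ideal marks with data point $x$ in one trial, and let $Z=\sum_xZ(x)$. By (B.1),
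$$Z(x)=\frac{q\omega}{rU}\,p(x)\sum_{l=1}^{2d}W(\kappa p(x)2^l).$$
The sum is at most $\frac{\log2}2r^2+O(r)$. It equals $\frac{\log2}2r^2+O(r)$ when $p(x)\ge2^{-d}/J$, because the levels then cover the support of $W$. The remaining points have total mass at most $1/J$. Hence
$$Z=(1+o(1))\frac{q\omega r\log2}{2U},\qquad\mathrm{TV}\big(p,Z(\cdot)/Z\big)=o(1).$$
In particular, $Z=o(1)$ and $N_0Z\ge J$.

Let $M_1$ be the expected number of ideally marked atoms that are not listed. Since $W(u)\le\log u$ on its support, Lemmas B.3 and B.4 give
$$\frac{M_1}Z\le\frac{2PL}{r^2\log2}+o(1)=\frac{2L}{c^2}+o(1),\qquad\frac{M_2}Z\lesssim\sqrt L+\frac1J.$$

Let $\nu(x)$ be the probability that a trial succeeds with data point $x$, and let $|\nu|=\sum_x\nu(x)$. By pairwise independence, the expected number of ordered pairs of distinct ideal marks is at most $Z^2$. The actual and ideal marks coincide except with probability at most $M_1+M_2$. Therefore
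$$\sum_x(Z(x)-\nu(x))_+\le Z^2+M_1+M_2,\qquad|\nu|\le Z+M_2.$$
Without the cap on evaluations, the algorithm returns $x$ with probability at least
$$\nu(x)\sum_{i<N_0}(1-|\nu|)^i\ge\nu(x)\,\frac{1-e^{-J}}{Z+M_2}.$$
Its error is thus at most $(M_1+2M_2)/Z+o(1)$. By Lemma B.2, it makes $O(J^9Ud/q)=o(N)$ evaluations in expectation, so the cap adds only $o(1)$. Given $t$, the error is therefore at most
$$2L/c^2+C\sqrt L+o(1)$$
for an absolute constant $C\ge1$. This bound holds trivially when $L>1$.

Finally, the law of $t$ gives
$$\mathbb EL\le\frac{\mathfrak L[\hat s]}{e^{-1/J}-1/J}\le(1+o(1))\delta.$$
Convexity of total variation and Jensen's inequality complete the proof. The Detect, Read, and Test steps of all trials form the three rounds. ∎

### B.6 Proof of Proposition 3.4

Apply Theorem 3.2 with loss $2\delta$, choosing first $c$ and then a fixed sparsity $\Delta_0$ so that the error is at most $C\sqrt{2\delta}+\eta$. If $2\delta\ge1$, there is nothing to prove. The resulting sampler makes $O_{\eta,\delta}(d)$ evaluations in three rounds, all at one time $t$.

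For every set $S$ of $\Delta$ states of this process, add an absorbing state $z_S$ whose predecessors are the members of $S$. Give all new transitions the same rate, chosen so that each old state enters the new states at total rate $(\log2)/T$. The enlarged process is $\Delta$-sparse. On old states, its marginals are multiplied by $2^{-t/T}\ge1/2$, so the scores between old states are unchanged. An estimate with loss $\delta$ therefore restricts to one with loss at most $2\delta$ for the old process.

An evaluation at $z_S$ returns $\varphi_t(y)/\varphi_t(z_S)$ for every $y\in S$, and hence all ratios of $\varphi_t$ within $S$. It can thus answer $\lfloor\Delta/(\Delta_0+1)\rfloor$ old evaluations at once. Batching each of the three rounds in this way uses $O_{\eta,\delta}(d/\Delta)$ evaluations. ∎
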